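# On the least penalty parameter in augmented Lagrangian duality for nonconvex vector optimization in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khanh, Nuong and Théra obtain strong duality for nonconvex vector problems from an augmented Lagrangian in which a shift of the squared distance to the constraint cone takes the place of the multiplier. We determine how large its penalty parameter has to be. Consider the problems that satisfy Rockafellar's stability condition of degree two, globally and with constant one. In a Hilbert space the parameter 1 gives dual attainment for all of them. We construct an $m$-dimensional Banach lattice in which a parameter of order $(m\log m)^{2/3}$ is needed, whichever smaller norm is used in the penalty. A single bicriteria problem, with stability constant two, forces this bound for all shifted penalty functions at once. The order is optimal: after renorming, it suffices in every $m$-dimensional space whose dual norm is monotone on the dual cone. For the positive cone of $\ell_q^m$, $q\ge2$, the least parameter is $m^{(2/q)(1-2/q)}$ within a factor 2. For the positive cone of $\ell_q$, $2<q<\infty$, every equivalent norm leaves the dual of some stable problem unattained.

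**Keywords :** vector optimization, augmented Lagrangian, shifted penalty, stability of degree 2, renorming, martingales in cones.

**AMS subject classification :** 90C29, 90C46, 46B20

## 1 Introduction

Fix a set $X$, a topological vector space $Y$ ordered by a closed convex cone $K$, a real Banach space $(Z,\|\cdot\|)$ and a closed convex cone $M\subsetneq Z$. For $F:X\to Y$ and $G:X\to Z$ we study the problem

$$\min F(x)\quad\text{subject to}\quad G(x)\in -M. \tag{$\mathcal P$}$$

A *weight* is a form $\lambda\in Y^*$ that is positive on $K\setminus(-K)$. Replacing $F$ by $\langle\lambda,F\rangle$ gives a scalar problem $(\mathcal P_\lambda)$. If $x$ solves it, $F(x)$ is a *positively proper minimum* (p.p. minimum) corresponding to $\lambda$. Put

$$p_\lambda(u)=\inf\{\langle\lambda,F(x)\rangle \mid G(x)-u\in-M\},\qquad p_\lambda=p_\lambda(0).$$

Each equivalent norm $N$ on $Z$ defines an augmented Lagrangian

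$$L(x,\lambda,\zeta,z)=\langle\lambda,F(x)\rangle+\frac\zeta2\,\operatorname{dist}_N(G(x)-z,-M)^2-\frac\zeta2N(z)^2 . \tag{1}$$

Weak duality, $\inf_xL\le p_\lambda$, is immediate. We call the dual *exact at* $\zeta$ if equality holds for some $z$.

Khanh, Nuong and Théra [10] introduced (1) with $N=\|\cdot\|$ and $M$ proximinal, extending the Hilbert space construction of Wierzbicki and Kurcyusz [19]. Their Theorem 5 turns p.p. minima into solutions of a vector dual. Its stability hypothesis is written with translates of $\|\cdot\|^2$ and is equivalent to exactness at some $\zeta$. The condition of Rockafellar [15] on which it is modelled contains a multiplier instead. In global form, we say that $(\mathcal P_\lambda)$ is *$r$-stable*, $r>0$, if $p_\lambda$ is finite and some $\mu\in Z^*$ satisfies

$$p_\lambda(u)\ge p_\lambda-\langle\mu,u\rangle-\frac r2\|u\|^2\qquad\forall\,u\in Z. \tag{2}$$

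In a Hilbert space, (2) is the same as exactness at $r$, with $\mu=-rz$. We ask whether (2) also suffices in a Banach space, and for which $\zeta$.

With the given norm, no $\zeta$ serves all 1-stable problems even for the positive cone of $\ell_4^2$ (see Section 2). We therefore allow any *penalty norm*, meaning an equivalent norm $N\le\|\cdot\|$. The inequality only prevents $\zeta$ from being absorbed in $N$. Define

$$\kappa(Z,M)=\inf\{\zeta>0\mid \text{for some penalty norm, the dual of every 1-stable problem is exact at }\zeta\}.$$

Three lines of earlier work are related to this quantity.

- One can keep an explicit multiplier and add an augmenting function, as in [16, Chapter 11] and [5]. With the squared norm as augmenting function, (2) is then exactly the condition for attainment at $r$. Thus $\kappa$ is the cost of replacing the multiplier by a shift. Our lower bounds concern shifted penalties only.

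- One can measure the constraint in a Hilbert norm, as in [8]. When $\dim Z=m$, John's theorem gives $\kappa\le m$ in this way. We know of no better general bound in the literature.

- For $M=\{0\}$, Lemmas 1 and 2 below reduce the question to smooth renorming of $Z^*$. This is governed by martingale type [14], or by the regularity constant of [7]. Monotone norms on the orthant are approximated in [9], with a different notion of regularity.

To distinguish inequality constraints from equalities, let $M^*$ be the dual cone and $\|\cdot\|_*$ the dual norm. Call $(Z,M)$ *$\alpha$-monotone* if

$$\|f\|_*\le\alpha\|f+g\|_*\qquad\forall\,f,g\in M^*. \tag{3}$$

This holds if every $u\in Z$ has a majorant $v\in M\cap(u+M)$ with $\|v\|\le\alpha\|u\|$, since then $\langle f,u\rangle\le\langle f+g,v\rangle$. In particular, Banach lattices are 1-monotone, and so is the semidefinite cone with any Schatten norm.

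**Example :** Suppose that $n$ inequalities must hold in each of $k$ scenarios, and that infeasibility is measured by the total violation in the worst scenario. Then

$$Z=(\mathbb R^n)^k,\qquad M=\mathbb R^{kn}_+,\qquad \|u\|=\max_{j\le k}\sum_{i\le n}|u^j_i| .$$

For $k$ of order $n^2/\log n$, this space turns out to be extremal.

Our main result is that

$$c\,(m\log 2m)^{2/3}\ \le\ \sup\{\kappa(Z,M)\mid \dim Z=m,\ (Z,M)\text{ is 1-monotone}\}\ \le\ C\,(m\log 2m)^{2/3}.$$

Here and below, $c$ and $C$ are positive absolute constants. For the orthant we also find the worst-case order for each $\alpha\in[1,\sqrt m]$. The lower bound is proved in Section 3 and the upper bound in Section 4. For the orthant both proofs are elementary. For other cones the upper bound uses a recent Gaussian comparison theorem, stated in Section 4. Section 5 treats $\ell_q^m$ and $\ell_q$.

## 2 Shifted penalties

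A function $\varphi:M^*\to\mathbb R$ is called *$\beta$-smooth on $M^*$* if for each $f\in M^*$ there is $w\in Z$, a *gradient* at $f$, such that

$$0\le\varphi(g)-\varphi(f)-\langle g-f,w\rangle\le\frac\beta2\|g-f\|_*^2\qquad\forall\,g\in M^*. \tag{4}$$

Such a function is convex. Let $f_0,\dots,f_T$ be a martingale taking finitely many values, all in $M^*$, with $f_0$ constant. Applying (4) at each step gives

$$\mathbb E\varphi(f_T)\le\varphi(f_0)+\frac\beta2\sum_{t=1}^T\mathbb E\|f_t-f_{t-1}\|_*^2. \tag{5}$$

For a penalty norm $N$, $\zeta>0$ and $\mu\in M^*$, set

$$\psi_{N,\zeta}(v)=\inf_{u\in v+M}\frac\zeta2N(u)^2,\qquad H_\mu(v)=\inf_{u\in v+M}\Big\{\langle\mu,u\rangle+\frac12\|u\|^2\Big\}.$$

Both functions are convex, continuous and nondecreasing along $M$, and both vanish at 0. Their conjugates are $+\infty$ outside $M^*$. If $N_*$ is the dual norm of $N$, then

$$\psi_{N,\zeta}^*(g)=\frac1{2\zeta}N_*(g)^2,\qquad H_\mu^*(g)=\frac12\|g-\mu\|_*^2\qquad(g\in M^*). \tag{6}$$

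**Lemma 1** *Let $(\mathcal P_\lambda)$ satisfy (2). Then $\mu\in M^*$. If $M$ is proximinal for $N$, and $\frac12N_*^2$ satisfies (4) at $f=\mu$ with $\beta=\zeta$, then the dual is exact at $r\zeta$.*

*Proof* - For $v\in M$ and $t>0$ we have $p_\lambda(tv)\le p_\lambda$. Letting $t\to0$ in (2) gives $\langle\mu,v\rangle\ge0$.

Dividing $F$ by $r$ and using the homogeneity of $N_*^2$, we may suppose that $r=1$. Since $\langle\lambda,F(x)\rangle\ge p_\lambda(u)$ for all $u\in G(x)+M$, (2) yields

$$\langle\lambda,F(x)\rangle+H_\mu(G(x))\ge p_\lambda .$$

Write $\psi=\psi_{N,\zeta}$. By (6), $\psi^*$ satisfies (4) at $\mu$ with $\beta=1$ and some $w$. The left inequality gives $\psi(w)=\langle\mu,w\rangle-\psi^*(\mu)$. The right one gives

$$\psi(w+v)=\sup_{g\in M^*}\{\langle g,w+v\rangle-\psi^*(g)\}\ge\psi(w)+\sup_{g\in M^*}\{\langle g,v\rangle-H^*_\mu(g)\}=\psi(w)+H_\mu(v).$$

Choose $w'\in w+M$ with $\frac\zeta2N(w')^2=\psi(w)$. Then $\psi(w'+v)\ge\psi(w+v)$ for all $v$. Hence $L(x,\lambda,\zeta,-w')\ge p_\lambda$ for all $x$. □

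**Corollary 1** *Let $\dim Z<\infty$. Let $S$ be a seminorm on $Z^*$ such that $S\ge\|\cdot\|_*$ on $M^*$ and $\frac12S^2$ is $\zeta$-smooth on $M^*$. Then $\kappa(Z,M)\le\zeta$. In particular, $\kappa(Z,M)\le\dim Z$.*

*Proof* - The norm $N_*=\max\{S,\|\cdot\|_*\}$ is dual to a penalty norm and equals $S$ on $M^*$, so Lemma 1 applies. For the last assertion, John's theorem gives a Euclidean norm $S$ with $\|\cdot\|_*\le S\le\sqrt{\dim Z}\,\|\cdot\|_*$. □

For the rest of this section, $\dim Z<\infty$. Our lower bounds hold for a larger class of Lagrangians than (1). A *penalty of size* $\zeta>0$ is any function $\psi:Z\to\mathbb R$, convex or not, such that $0\le\psi\le\frac\zeta2\|\cdot\|^2$. Put

$$L_\psi(x,\lambda,z)=\langle\lambda,F(x)\rangle+\psi(G(x)-z)-\psi(-z).$$

The penalty $\psi=\psi_{N,\zeta}$ has size $\zeta$, and for it $L\le L_\psi$.

Let $\Delta=\{(f,d)\mid f\pm d\in M^*\}$. For $(f,d)\in\Delta$ define

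$$h_{f,d}(x)=\max_{|t|\le1}\Big\{\langle f+td,x\rangle-\frac{t^2}2\|d\|_*^2\Big\}.$$

This function is nondecreasing along $M$, vanishes at 0, and is at most $\langle f,x\rangle+\frac12\|x\|^2$. Consequently the *test problem*

$$\min\,-h_{f,d}(x)\quad\text{subject to}\quad x\in-M$$

has perturbation function $-h_{f,d}$ and value 0, and it is 1-stable. Its objective has a 1-Lipschitz derivative: for $d\neq0$, the maximizing $t$ is $\langle d,x\rangle/\|d\|_*^2$ truncated to $[-1,1]$.

**Lemma 2** *Let $\psi$ be a penalty. Suppose that, for a dense set of pairs $(f,d)\in\Delta$,*

$$\sup_{z}\inf_{x}\{-h_{f,d}(x)+\psi(x-z)-\psi(-z)\}\ge0. \tag{7}$$

*Then $\psi^*$ is finite and 1-smooth on $M^*$.*

*Proof* - Given such a pair and $\eta>0$, choose $w$ with $\psi(w+x)\ge\psi(w)+h_{f,d}(x)-\eta$ for all $x$. Taking $t=\pm1$ in the definition of $h_{f,d}$, we get

$$\psi^*(f\pm d)\le\langle f\pm d,w\rangle-\psi(w)+\tfrac12\|d\|_*^2+\eta .$$

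Add these two inequalities, use $\langle f,w\rangle-\psi(w)\le\psi^*(f)$, and let $\eta\to0$. This gives

$$\psi^*(f+d)+\psi^*(f-d)\le2\psi^*(f)+\|d\|_*^2. \tag{8}$$

The convex function $\psi^*$ is finite on a dense subset of $M^*$. Its restriction to the relative interior $\operatorname{ri}M^*$ is therefore finite and continuous, and (8) holds whenever $f\pm d\in\operatorname{ri}M^*$.

Let $f,g\in\operatorname{ri}M^*$, and let $w$ be a subgradient at $f$ of the restriction of $\psi^*$ to $M^*$. On an open interval containing $[0,1]$, the convex function $t\mapsto\psi^*(f+t(g-f))$ becomes concave when $\frac{t^2}2\|g-f\|_*^2$ is subtracted, by (8). So it is differentiable, its derivative at 0 is $\langle g-f,w\rangle$, and (4) follows with $\beta=1$. Lower semicontinuity extends the upper estimate to all $g\in M^*$. In particular, $\psi^*$ is finite on $M^*$.

Finally let $f\in M^*$, and take $f_j\in\operatorname{ri}M^*$ tending to $f$. We have affine functions $A_j$ such that

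$$\psi^*-\tfrac12\|\cdot-f_j\|_*^2\le A_j\le\psi^*\quad\text{on }M^*.$$

They are bounded at each point of $M^*$, so a subsequence converges on its span. The linear part of the limit, extended to $Z^*$, is a gradient at $f$. □

For instance, $\|e_1+te_2\|_{4/3}^2-1$ has order $t^{4/3}$ as $t\to0^+$. So $\|\cdot\|_{4/3}^2$ is not $\beta$-smooth on $\mathbb R^2_+$ for any $\beta$, which proves the claim about $\ell_4^2$ in the Introduction.

Define

$$\sigma(Z,M)=\inf\{\zeta>0\mid\text{some $\zeta$-smooth function on $M^*$ majorizes }\tfrac12\|\cdot\|_*^2\text{ there}\}.$$

**Proposition 1** *One has $\sigma(Z,M)\le\kappa(Z,M)$. Moreover, there is a problem $(\mathcal P)$ with $Y=\mathbb R^2$ and $K=\mathbb R^2_+$ that has the following properties, weights being normalized by $\lambda_1+\lambda_2=1$.*

*(i) Every p.p. minimum corresponds to a weight $\lambda$ for which $(\mathcal P_\lambda)$ is 2-stable.*

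*(ii) For every penalty $\psi$ of size $\zeta<\sigma(Z,M)$ there are a p.p. minimum $y$ and $\eta>0$ such that*

$$\inf_xL_\psi(x,\lambda,z)\le\langle\lambda,y\rangle-\eta\quad\text{for all weights }\lambda\text{ and all }z\in Z.$$

*Proof* - Let $(f_j,d_j)_{j\in\mathbb N}$ be dense in $\Delta$ and write $h_j=h_{f_j,d_j}$. If $\psi$ has size $\zeta$, then $\zeta\psi^*\ge\frac12\|\cdot\|_*^2$. Hence, when $\zeta<\sigma$, Lemma 2 shows that (7) fails for some $h_j$. Taking $\psi=\psi_{N,\zeta}$ gives $\sigma\le\kappa$.

Choose $s_j\ge\max\{1,16\|f_j\|_*^2\}$ with $s_{j+1}\ge2s_j$, and put

$$y_j=(s_j^2,-2s_j),\qquad\lambda^j=\frac{(1,s_j)}{1+s_j}.$$

For $i\ne j$,

$$\langle\lambda^j,y_i-y_j\rangle=\frac{(s_i-s_j)^2}{1+s_j}\ge\frac{\max\{s_i,s_j\}}8\ge\frac12\|f_i-f_j\|_*^2. \tag{9}$$

Take $X=Z\times\mathbb N$, $F(x,j)=y_j-h_j(x)(1,1)$ and $G(x,j)=x$. Every feasible value has the form $y_j+t(1,1)$ with $t\ge0$, and $y_j=F(0,j)$. By (9), the p.p. minima are exactly the $y_j$. Since

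$$h_i(u)\le\langle f_j,u\rangle+\|u\|^2+\tfrac12\|f_i-f_j\|_*^2,$$

(9) also gives

$$p_{\lambda^j}(u)=\inf_i\{\langle\lambda^j,y_i\rangle-h_i(u)\}\ge\langle\lambda^j,y_j\rangle-\langle f_j,u\rangle-\|u\|^2,$$

with equality at $u=0$. This proves (i).

For (ii), choose $j$ for which (7) fails, put $y=y_j$, and restrict the infimum to $Z\times\{j\}$. □

**Observation :** *Let $\zeta>\sigma(Z,M)$ and let $\Sigma\subset M^*$ be finite. There is a $\zeta$-smooth function $\varphi$ on $M^*$ such that*

$$0\le\varphi\le\tfrac\zeta2\|\cdot\|_*^2\ \text{ on }M^*,\qquad\varphi\ge\tfrac12\|\cdot\|_*^2\ \text{ on }\Sigma. \tag{10}$$

Indeed, choose $\zeta'\in(\sigma,\zeta)$ and a $\zeta'$-smooth $\varphi_0\ge\frac12\|\cdot\|_*^2$, with gradient $w_0$ at 0. For $s$ large enough, the function

$$\varphi(f)=\frac{\zeta}{\zeta's^2}\big(\varphi_0(sf)-\varphi_0(0)-\langle sf,w_0\rangle\big)$$

has the required properties. In particular, $\sigma\ge1$.

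## 3 Lower bound

For $g\in\mathbb R^n$ write $\bar g=\frac1n\sum_ig_i$, and let $\mathbf 1=(1,\dots,1)$. Consider a permutation-invariant function that is $\beta$-smooth on $\mathbb R^n_+$ for $\|\cdot\|_\infty$. By (5), it increases by at most $\beta/2$ from $\mathbf 1/n$ to $e_1$. The next lemma uses convexity to gain a factor of order $\log n$.

**Lemma 3** *Let $n=2^T$ with $T\ge1$ an integer. Let $\Phi$ be invariant under permutations of the coordinates and $\beta$-smooth on $\mathbb R^n_+$ for $\|\cdot\|_\infty$. Then*

$$\Phi(e_1)\le\Phi(\mathbf 1/n)+\frac{6\beta}T.$$

*Proof* - Gradients are unique, since their coordinates are the right partial derivatives. By symmetry, the gradient at 0 is a multiple of $\mathbf 1$. Subtracting the tangent affine function at 0 therefore does not change the assertion, and we may suppose that

$$0\le\Phi\le\tfrac\beta2\|\cdot\|_\infty^2 .$$

Again by symmetry, the gradient at $e_i$ is $ae_i+b\mathbf 1/n$, with $a$ and $b$ independent of $i$. Thus

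$$\Phi(g)\ge\Phi(e_1)+a(g_i-1)+b(\bar g-1/n)\qquad\forall\,g\in\mathbb R^n_+,\ \forall\,i. \tag{11}$$

At $g=\mathbf 1/n$ this gives $\Phi(e_1)-\Phi(\mathbf 1/n)\le a(1-1/n)$. We may therefore suppose that $a\ge0$, and it remains to prove that $a\le6\beta/T$. The upper estimate in (4) gives

$$0\le\Phi(e_1+\mathbf 1)\le\Phi(e_1)+a+b+\beta/2,$$

so $b\ge-a-\beta$.

Index the coordinates by $\omega\in\{-1,1\}^T$. Let $\tau=(\tau_1,\dots,\tau_T)$ consist of independent symmetric signs, and put $\varepsilon=2/T\ge1/n$. Starting from $g^0=\varepsilon\mathbf 1$, define

$$g^t_\omega=\begin{cases}g^{t-1}_\omega+\varepsilon\tau_t\omega_t&\text{if }g^{t-1}_\omega>0,\\0&\text{otherwise.}\end{cases}$$

This is a martingale in $\mathbb R^n_+$ whose increments have norm at most $\varepsilon$. By (5),

$$\mathbb E\Phi(g^T)\le\tfrac\beta2(T+1)\varepsilon^2\le4\beta/T .$$

The coordinate of $g^T$ with index $\omega=\tau$ equals $(T+1)\varepsilon=2+\varepsilon$, and the mean of the coordinates has expectation $\varepsilon$. Using (11) with this index,

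$$\mathbb E\Phi(g^T)\ge a(1+\varepsilon)+b(\varepsilon-1/n)\ge a(1+\varepsilon)-(a+\beta)\varepsilon=a-2\beta/T .$$

The two estimates give $a\le6\beta/T$. □

Without absorption at zero, this walk is the classical example for the type 2 constant of $\ell_\infty^n$. For the related logarithmic obstruction to smoothing the maximum on all of $\mathbb R^n$, see [17].

For $1\le\alpha\le\sqrt m$ put

$$\Theta(m,\alpha)=\Big(\alpha m\log_2\frac{2m}{\alpha^2}\Big)^{2/3}.$$

**Theorem 1** *Let $m\ge1$ and $1\le\alpha\le\sqrt m$. There is a norm on $Z=\mathbb R^m$ such that $(Z,\mathbb R^m_+)$ is $\alpha$-monotone and*

$$\kappa(Z,\mathbb R^m_+)\ge\sigma(Z,\mathbb R^m_+)\ge c\,\Theta(m,\alpha).$$

*For $\alpha=1$ it can be taken to be a lattice norm.*

*Proof* - Since $\sigma\ge1$, we may suppose that $m\ge6$. Take integers $n=2^T\ge2$ and $k\ge1$ with $kn\le m$. Write $f\in Z^*$ as $k$ blocks $f^1,\dots,f^k\in\mathbb R^n$ followed by a remainder $f'\in\mathbb R^{m-kn}$. Define the norm of $Z$ through its dual:

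$$\|f\|_*=\sum_{j=1}^k\|Qf^j\|_\infty+\|f'\|_1,\qquad Qg=g-\Big(1-\frac1\alpha\Big)\bar g\,\mathbf 1 .$$

The map $Q$ is invertible, and it is the identity when $\alpha=1$. For $g\ge0$ we have $\alpha^{-1}\|g\|_\infty\le\|Qg\|_\infty\le\|g\|_\infty$, which implies (3). Furthermore,

$$\|Qg\|_\infty\le2\|g\|_\infty\ \ (g\in\mathbb R^n),\qquad\|Qe_i\|_\infty\ge\frac12,\qquad\|Q(\mathbf 1/n)\|_\infty=\frac1{\alpha n}.$$

From now on the remainder is zero and is omitted.

Let $\zeta>\sigma$, and take $\varphi$ as in (10) for the set $\Sigma$ of all vectors $(e_{i_1},\dots,e_{i_k})$. Permutations within the blocks preserve the norm, the cone and $\Sigma$. After averaging, we may suppose that $\varphi$ is invariant under them.

When all blocks but one are fixed, $\varphi$ satisfies the hypotheses of Lemma 3 with $\beta=4\zeta$. Changing the blocks from $\mathbf 1/n$ to $e_1$ one at a time, we obtain

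$$\frac{k^2}8\le\varphi(e_1,\dots,e_1)\le\varphi(\mathbf 1/n,\dots,\mathbf 1/n)+\frac{24\zeta k}T\le\zeta\Big(\frac{k^2}{2\alpha^2n^2}+\frac{24k}T\Big).$$

Therefore

$$\frac1\sigma\le\frac4{\alpha^2n^2}+\frac{192}{kT}. \tag{12}$$

It remains to choose $n$ and $k$. Put $\rho=m/\alpha^2\ge1$ and $\Lambda=\log_2(2\rho)\ge1$, so that $\Theta=\alpha^2(\rho\Lambda)^{2/3}$. Let $n=2^T$ satisfy

$$(\rho\Lambda)^{1/3}<n\le2(\rho\Lambda)^{1/3}.$$

Then $T\ge1$ and $4T\ge1+3T\ge\Lambda$. Since $m\ge6$, we also have $n^3\le8m\log_2(2m)\le m^3$. Thus $k=\lfloor m/n\rfloor$ is at least $m/(2n)$. It follows that $\alpha^2n^2\ge\Theta$ and $kT\ge\Theta/16$. By (12), $\sigma\ge\Theta/3076$. □

Combining Theorem 1 with Proposition 1 gives the statement for vector duality.

**Corollary 2** *For every $m$ there are a lattice norm on $\mathbb R^m$ and a bicriteria problem with $m$ inequality constraints, with weights normalized by $\lambda_1+\lambda_2=1$, such that the following holds. Each p.p. minimum comes from a 2-stable scalarization. Yet for every penalty $\psi$ of size less than $c(m\log2m)^{2/3}$, some p.p. minimum lies outside the closure of the dual attainable set*

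$$\{y\in\mathbb R^2\mid\exists\lambda,\ \exists z,\ \forall x,\ \langle\lambda,y\rangle\le L_\psi(x,\lambda,z)\}.$$

## 4 Upper bound

In this section $\dim Z=m$ and $(Z,M)$ is $\alpha$-monotone. By (3), the cone $M^*$ is pointed. Let $E$ be its span, with the norm $\|\cdot\|_*$, and let $n=\dim E\le m$.

The plan is to find one linear form such that the unit vectors of $M^*$ on which it is small can be covered by few balls. For cones other than the orthant we need the following result.

**Gaussian comparison theorem** ([1, Theorem 1.2]) *Let $n\ge2$. Let $\xi_0$ be a random vector in $\mathbb R^n$ with a log-concave density, mean zero and identity covariance, and let $\Gamma$ be standard Gaussian. For every convex, positively homogeneous $\gamma:\mathbb R^n\to[0,\infty)$,*

$$\frac{\mathbb E\gamma(\Gamma)}{C_0\sqrt{\log n}}\le\mathbb E\gamma(\xi_0)\le C_0\sqrt{\log n}\ \mathbb E\gamma(\Gamma),$$

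*where $C_0$ is an absolute constant.*

The right inequality is due to Eldan and Lehec [6], and the left one to Bizeul and Klartag [2]. Their original statements contain a third-moment parameter, which is bounded by an absolute constant by [3], [12].

The next lemma is a version for cones of Lozanovskii's factorization [13].

**Lemma 4** *There is a linear form $\ell$ on $E$ of norm one, positive on $M^*\setminus\{0\}$, with the following property. If the random vector $\xi\in M^*$ has density proportional to $e^{-n\ell}$, then its mean $\bar\xi$ satisfies $\|\bar\xi\|_*=1$.*

*Proof* - Put $V(\ell)=\int_{M^*}e^{-n\ell(f)}df$, using Lebesgue measure on $E$. By Fatou's lemma, $V$ is lower semicontinuous. It is finite exactly on the nonempty open set of forms that are positive on $M^*\setminus\{0\}$. There it is differentiable and homogeneous of degree $-n$.

Let $\ell$ minimize $V$ on the unit ball of $E^*$. By homogeneity, $\ell$ has norm one. The gradient of $\log V$ at $\ell$ is $-n\bar\xi$, so Euler's identity gives $\ell(\bar\xi)=1$. The optimality condition says that $\ell'(\bar\xi)\le\ell(\bar\xi)$ for every $\ell'$ in the unit ball. Hence $\|\bar\xi\|_*=1$. □

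Let $I=M^*\cap(\bar\xi-M^*)$. By (3), every element of $I$ has norm at most $\alpha$.

**Lemma 5** *(i) If $M^*$ is generated by a basis of $E$, then $\mathbb P(\xi\in RI)=(1-e^{-R})^n$ for all $R>0$.*

*(ii) In general, $\mathbb P(\xi\in RI)\ge\frac12$ for $R=C\log2m$.*

*Proof* - (i) In that basis the coordinates of $\xi$ are independent exponential variables. The event says that each of them is at most $R$ times its mean.

(ii) We follow the idea of partial containment from [2]. By (i), we may suppose that $n\ge2$. The point $\bar\xi$ is interior to $M^*$ in $E$, so

$$\gamma(y)=\inf\{t>0\mid t\bar\xi-y\in M^*\}$$

is finite, convex and positively homogeneous on $E$. Put $\xi_0=\xi-\bar\xi$, and choose coordinates in which its covariance is the identity. Since $\bar\xi+\xi_0\in M^*$, we have $\gamma(-\xi_0)\le1$. The comparison theorem, applied to $\xi_0$ and then to $-\xi_0$, gives

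$$\mathbb E\gamma(\xi_0)\le C_0\sqrt{\log n}\ \mathbb E\gamma(\Gamma)\le C_0^2\log n\ \mathbb E\gamma(-\xi_0)\le C_0^2\log n .$$

By Markov's inequality, $(1+2C_0^2\log n)\bar\xi-\xi\in M^*$ with probability at least $\frac12$. □

**Theorem 2** *If $\dim Z=m$ and $(Z,M)$ is $\alpha$-monotone, then*

$$\kappa(Z,M)\le C(\alpha m\log2m)^{2/3}.$$

*If moreover $M=\mathbb R^m_+$ and $\alpha\le\sqrt m$, then $\kappa(Z,M)\le C\,\Theta(m,\alpha)$.*

*Proof* - Suppose that $\mathbb P(\xi\in RI)\ge e^{-A}$, and let $\delta>0$. In the compact set

$$D=\{f\in M^*\mid\|f\|_*=1,\ \ell(f)\le\delta\}$$

choose a maximal family $f_1,\dots,f_J$ with mutual distances greater than $\frac12$.

We bound $J$ by translating the measure, as in the usual proof of the dual Sudakov inequality [11, Section 3.3]. The sets $4\alpha Rf_i+RI$ lie in $M^*$. They are pairwise disjoint, because $RI$ has diameter at most $2\alpha R$. The form of the density gives

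$$\mathbb P(\xi\in4\alpha Rf_i+RI)=e^{-4\alpha Rn\ell(f_i)}\,\mathbb P(\xi\in RI)\ge e^{-4\alpha Rm\delta-A}.$$

Hence $J\le e^p$, where $p=2+4\alpha Rm\delta+A$.

Choose unit vectors $a_0,\dots,a_J\in Z$ such that $\langle\cdot,a_0\rangle$ extends $\ell$ and $\langle f_i,a_i\rangle=1$ for $i\ge1$. Set

$$Uf=(\langle f,a_i\rangle)_{1\le i\le J},\qquad S(f)^2=\delta^{-2}\langle f,a_0\rangle^2+4\|Uf\|_p^2,$$

the second term being absent if $D$ is empty.

Let $f\in M^*$ have norm one. If $\ell(f)>\delta$, the first term exceeds 1. Otherwise $\|f-f_i\|_*\le\frac12$ for some $i$, so $\langle f,a_i\rangle\ge\frac12$ and the second term is at least 1. Thus $S\ge\|\cdot\|_*$ on $M^*$.

For $p\ge2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth for $\|\cdot\|_p$ (see [7, Section 4.1.1]). Also $\|Uf\|_p\le J^{1/p}\|f\|_*\le e\|f\|_*$. So $\frac12S^2$ is smooth with constant $\delta^{-2}+4e^2(p-1)$. With $\delta=(\alpha Rm)^{-1/3}$, Corollary 1 gives

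$$\kappa(Z,M)\le C\big((\alpha Rm)^{2/3}+A+1\big).$$

The first assertion follows from Lemma 5 (ii), with $A=\log2$. For the orthant take $R=\log(2m/\alpha^2)$. Then $e^{-R}\le\frac12$ and

$$(1-e^{-R})^m\ge\exp(-2me^{-R})=e^{-\alpha^2}.$$

So Lemma 5 (i) allows $A=\alpha^2$, which is at most $\Theta(m,\alpha)$. □

Theorems 1 and 2 match for the orthant throughout $1\le\alpha\le\sqrt m$. They match for the class of all cones when, for example, $1\le\alpha\le m^{1/3}$.

## 5 Classical spaces

In this section $q'$ is the exponent conjugate to $q$.

**Theorem 3** *Let $2\le q\le\infty$ and $\theta=2/q$. Then*

$$\tfrac12\,m^{\theta(1-\theta)}\le\sigma(\ell_q^m,\mathbb R^m_+)\le\kappa(\ell_q^m,\mathbb R^m_+)\le m^{\theta(1-\theta)}.$$

*Proof* - Note that $2/q'=2-\theta$. The quadratic form

$$B(f)=(1-\theta)\,m^{-\theta}\Big(\sum_if_i\Big)^2+\theta\sum_if_i^2$$

is at most $\|f\|_{q'}^2$ on $\mathbb R^m$. For $f\ge0$, Hölder's inequality and the arithmetic-geometric mean inequality give

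$$\|f\|_{q'}^2\le\|f\|_1^{2(1-\theta)}\|f\|_2^{2\theta}\le m^{\theta(1-\theta)}B(f).$$

Corollary 1 with $S^2=m^{\theta(1-\theta)}B$ proves the upper bound.

For the lower bound, let $\zeta>\sigma$ and take $\varphi$ as in (10) with $\Sigma=\{0,1\}^m$. Put $s=m^\theta$, and let $\chi$ have independent coordinates in $\{0,1\}$ with mean $s/m$. Revealing them one at a time gives a martingale in $\mathbb R^m_+$. Its starting point $(s/m)\mathbf 1$ has squared norm $s$, and the expected squared norms of its increments sum to at most $s$. By Jensen's inequality and (5),

$$\tfrac12s^{2-\theta}\le\tfrac12\mathbb E\Big(\sum_i\chi_i\Big)^{2-\theta}\le\mathbb E\varphi(\chi)\le\zeta s .$$

Hence $\zeta\ge\frac12s^{1-\theta}$. □

The exponent vanishes at $q=2$ and $q=\infty$, and it is largest at $q=4$. In infinite dimension, attainment can be lost altogether.

**Theorem 4** *Let $2<q<\infty$, $Z=\ell_q$ and $M=\ell_q^+$. For every penalty norm $N$ there is a 1-stable scalar problem with value 0 such that*

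$$\sup_z\inf_xL(x,1,\zeta,z)\le-\tfrac12\,\zeta^{-2(q-1)/(q-2)}\qquad\forall\,\zeta>0.$$

*Its dual has value 0, and this value is not attained.*

*Proof* - We adapt a variational argument familiar from the study of smooth bump functions [4, Chapter V]. Stegall's principle [18] applies to a lower semicontinuous function that is bounded below on a nonempty closed bounded convex subset of a reflexive space. It states that the function attains its minimum after a suitable linear form of arbitrarily small norm is added.

The function $\frac12N_*(f)^2-\|f\|_{q'}^{q'}$ is continuous and grows quadratically, since $q'<2$. Apply the principle on the intersection of $M^*$ with a large ball. We obtain $v\in\ell_q$ such that this function plus $\langle f,v\rangle$ attains its minimum over $M^*$ at some point $\mu$. For $t>0$ and every $i$ it follows that

$$\tfrac12N_*(\mu+te_i)^2-\tfrac12N_*(\mu)^2\ge(\mu_i+t)^{q'}-\mu_i^{q'}-tv_i\ge t^{q'}-tv_i. \tag{13}$$

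Consider the problem of minimizing $-H_\mu(x)$ subject to $x\in-M$. Its perturbation function is $-H_\mu$, so it is 1-stable with value 0. Suppose that $\inf_xL(x,1,\zeta,-w)\ge-\eta$. With $\psi=\psi_{N,\zeta}$, we then have $\psi(w+x)\ge\psi(w)+H_\mu(x)-\eta$ for all $x$. Taking conjugates,

$$\psi^*(g)\le\psi^*(\mu)+\langle g-\mu,w\rangle+\tfrac12\|g-\mu\|_{q'}^2+\eta\qquad(g\in M^*).$$

Put $g=\mu+te_i$, use (6) and (13), and let $i\to\infty$. Since $v_i\to0$ and $w_i\to0$, we get $\eta\ge t^{q'}/\zeta-t^2/2$. The choice $t=\zeta^{-1/(2-q')}$ gives the stated bound.

Finally, if $x$ is at distance $t$ from $-M$ in $\ell_q$, then $H_\mu(x)\le\|\mu\|_{q'}t+t^2/2$. As $N$ is an equivalent norm, $\inf_xL(x,1,\zeta,0)\to0$ when $\zeta\to\infty$. □

We close with four examples.

**Example (State constraints cost nothing) :** The differential game of [10] has finitely many equality constraints and pointwise inequalities between continuous functions. So $Z=\mathbb R^s\times C(\Omega)$ with $\Omega$ compact, and $M=\{0\}\times C(\Omega)_+$. For the norm $(\|h\|_2^2+\|g\|_\infty^2)^{1/2}$, the cone $M$ is proximinal. On $M^*$ we have

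$$\tfrac12\|(a,\nu)\|_*^2=\tfrac12\|a\|_2^2+\tfrac12\nu(\Omega)^2,$$

which is 1-smooth. By Lemma 1, the dual of every $r$-stable problem is exact at $r$.

**Example (Monotonicity is essential) :** Let $Z=\ell_\infty^m$ and $M=\{0\}$. Take $\Sigma=\{-1,1\}^m$ in (10), and apply (5) to the sum of the $e_i$ with independent random signs. This gives $m^2/2\le\zeta m/2$ for every $\zeta>\sigma$. Hence $\sigma=\kappa=m$.

**Example (Non-Euclidean penalties are essential) :** Let $Z=\ell_1^m$ and $M=\mathbb R^m_+$. Suppose that a Euclidean penalty norm $N$ makes the dual of every 1-stable problem exact at $\zeta$. By (6) and (8), $N_*(d)^2\le\zeta\|d\|_\infty^2$ for all $d$. Averaging over $d\in\{-1,1\}^m$ gives $\zeta\ge\sum_iN_*(e_i)^2\ge m$. So the bound of Theorem 2 cannot be reached with the Hilbert space Lagrangian of [19].

**Example (Two criteria are essential) :** In Corollary 2 the problem is fixed before the penalty is chosen. No scalar problem can play this role. Let $\dim Z<\infty$, and let a scalar problem satisfy (2). Write $\mu=t\mu_0$ with $t\ge0$ and $\|\mu_0\|_*=1$. Choose a unit vector $a\in Z$ with $\langle\mu_0,a\rangle=1$, and put

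$$N_*(g)^2=2\langle g,a\rangle^2+2\|g-\langle g,a\rangle\mu_0\|_*^2\ \ge\ \|g\|_*^2 .$$

Then, for all $d\in Z^*$,

$$0\le\tfrac12N_*(\mu+d)^2-\tfrac12N_*(\mu)^2-2t\langle d,a\rangle\le5\|d\|_*^2 .$$

By Lemma 1, this norm makes the dual exact at $10r$, whatever the dimension. The growth in Corollary 2 arises because one penalty must serve the multipliers of all the p.p. minima.
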